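# Stackelberg Vertex Cover on Planar Bipartite Graphs: A Quasi-Polynomial Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Stackelberg Vertex Cover (StackVC), a *leader* prices some vertices of a graph whose other vertices have given weights. A *follower* then buys a cheapest vertex cover, and the leader collects the prices of her vertices in it. Maximizing her revenue is NP-hard on trees and APX-hard on bipartite graphs, where a 2-approximation is known. It takes linear time on paths and pseudo-polynomial time on bipartite graphs of bounded treewidth. We give a deterministic quasi-polynomial time approximation scheme for the single-follower problem on planar bipartite graphs. The weights may be arbitrary nonnegative rationals, and the priceable vertices may lie on both sides of the bipartition. Hence the problem is not APX-hard on these graphs unless NP has quasi-polynomial time algorithms.

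## 1 Introduction

In a Stackelberg pricing game, a leader sets prices for the resources she owns. A follower then buys a cheapest solution of a combinatorial problem, choosing among her resources and those of competitors with known prices. Labbé, Marcotte and Savard [14] introduced this model for tolls in a road network. The leader's problem is often hard even when the follower's problem is easy.

Briest, Hoefer and Krysta [5] introduced StackVC, in which the follower buys a vertex cover. On bipartite graphs, they solved it in polynomial time when all priceable vertices lie on one side, and derived a 2-approximation when they lie on both sides. Jungnitsch, Peis and Schröder [13] proved that the two-sided problem is APX-hard. This led Eickhoff, Kauther and Peis [8] to ask which classes of bipartite graphs make it tractable, and they gave a linear-time algorithm for paths. Scheder and Tantow [20] obtained a pseudo-polynomial algorithm for bipartite graphs of bounded treewidth. They also report a result of Eickhoff, Kauther and Peis that StackVC is NP-hard on trees with binary weights.

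On any class containing the trees, the question thus becomes one of approximation. For planar bipartite graphs, the best published guarantee is, to our knowledge, still the factor 2. The usual passage from bounded treewidth to planar graphs is Baker's layering technique [3], but it does not apply directly. The price that a vertex can command is determined along alternating paths, and these may cross every layer. Deleting any one layer can therefore destroy all revenue.

Our main result is that the optimum can nevertheless be approximated arbitrarily well.

**Theorem 1.** *There is a deterministic algorithm with the following guarantee. Its input is a number $\varepsilon\in(0,1)$ and a single-follower StackVC instance of encoding length $L$ on a planar bipartite graph with $n$ vertices and nonnegative rational weights. In time $L^{((\log n)/\varepsilon)^{O(1)}}$, it computes prices whose revenue is at least $1-\varepsilon$ times the optimum.*

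In particular, the APX-hardness of [13] does not extend to planar bipartite graphs unless $\mathsf{NP}\subseteq\mathsf{DTIME}(2^{\operatorname{polylog} n})$.

**Related work.** A single uniform price gives a logarithmic approximation in general single-follower pricing games [4,5]. Baïou and Barahona [2] gave a faster algorithm for one-sided StackVC. On general graphs, StackVC is $\Sigma_2^p$-complete [11]. Cardinal et al. [6] studied the Stackelberg spanning tree game on planar and bounded-treewidth graphs.

Our proof uses several known ideas. Reading prices from the dual of the follower's linear program goes back to [5]. Committing vertices to be inside or outside the cover in order to split an instance is the approach of [20]. Recursion on guessed separators that cost a small part of the solution is due to Adamaszek, Har-Peled and Wiese [1]. Pilipczuk, van Leeuwen and Wiese [19] transferred it to planar graphs, using the Voronoi separators of Marx and Pilipczuk [17]. Our Lemma 4 and the choice of roots in Section 7 are variants of their constructions. We also use face potentials for planar flows [12,18], region growing [9,15], and the ellipsoid method in the manner of [7].

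The new difficulty is that a separator may have linearly many vertices and edges, and both the cover and the dual solution must be known on it. Lemmas 6 and 7 show that, after a small change to the solution, quasi-polynomially many candidates suffice.

## 2 The Model

Let $G=(V,E)$ be a planar bipartite graph with sides $A$ and $B$. The set $V$ is partitioned into *fixed-price* vertices $F$, with weights $w\colon F\to\mathbb Q_{\ge0}$, and *priceable* vertices $P$. As usual, $P$ is independent, since otherwise the revenue is unbounded. The leader chooses $\pi\in\mathbb R_{\ge0}^P$. The follower buys a minimum weight vertex cover (MWVC) $C$ for the weights $w$ and $\pi$, breaking ties in her favor, and she receives $\pi(C\cap P)$. We denote the maximum revenue by $\mathrm{OPT}$.

We put $w_v=0$ for $v\in P$. For a vector $x$, we write $x(U)=\sum_{v\in U}x_v$ and $\|x\|_U=\sum_{v\in U}|x_v|$, omitting $U$ for the full $\ell_1$-norm. We identify sets with their incidence vectors.

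**Lemma 1.** *We may assume that $G$ has maximum degree at most three.*

*Proof.* Replace each vertex $v$ of degree $d>3$ by a path $v_1u_1v_2\dots u_{d-1}v_d$. Attach its edges to $v_1,\dots,v_d$ in their cyclic order. The vertex $v_1$ takes the role of $v$. The other vertices are *new* and have fixed weight $w(F)+1$. The resulting graph is planar, bipartite and of linear size.

The edges $u_iv_{i+1}$ form a matching $M$ on the new vertices, so every cover contains at least $|M|$ new vertices. A cover $C$ of $G$ lifts to a cover with exactly $|M|$ of them: take all $v_i$ if $v\in C$, and all $u_i$ otherwise. Comparison with the lift of $F$ shows that every MWVC has exactly $|M|$ new vertices, whatever the prices. If such a cover contains $v_{i+1}$, it avoids $u_i$ and thus contains $v_i$. Its old vertices therefore form a cover of $G$. So every price vector earns the same revenue in both instances. ∎

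From now on, $G$ is a plane graph of maximum degree at most three with $n\ge2$ vertices.

**Flows.** A *flow* is any vector $y\in\mathbb R_{\ge0}^E$, regarded as directed from $A$ to $B$. For $h\in\mathbb R^E$, the *load* of a vertex $v$ is $\partial h(v)=\sum_{e\ni v}h_e$. Rounding a flow down to integers changes its loads by at most $3n$ in total.

The difference $y-y'$ of two flows decomposes into weighted simple paths and cycles whose edges alternate between $y>y'$ and $y<y'$. The paths with an end at $v$ have total weight $|\partial y(v)-\partial y'(v)|$. Adding any part of the decomposition to $y'$ gives a flow between $y'$ and $y$, with loads between $\partial y'$ and $\partial y$. A path changes loads only at its two ends. For integral flows, the weights can be chosen integral.

For $q\in[0,1]^V$ and $e=uv$, let $\rho_e(q)=q_u+q_v-1$. Then

$$\sum_e\rho_e(q)h_e=\sum_v\left(q_v-\tfrac12\right)\partial h(v)\le\tfrac12\|\partial h\|.\tag{1}$$

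For a cover $C$, the vector $\rho(C)$ indicates the set $E[C]$ of edges with both ends in $C$.

**Pairs.** A *pair* $(C,y)$ consists of a vertex cover and a flow. It is *integral* if $y$ is. With $x=\partial y$, its value is

$$\Phi(C,y)=y(E)-w(C)-2\sum_{v\in F}(x_v-w_v)^+-2y(E[C]).$$

By (1), we have $\Phi=\sum_v\Phi_v$, where

$$\Phi_v=\tfrac32x_v-2(x_v-w_v)^+\,[v\in F]-(w_v+2x_v)\,[v\in C].\tag{2}$$

Each $\Phi_v$ is 3-Lipschitz in $x_v$.

*Example 1.* The running example of [8] is a path with weights $1,5,\pi_1,9,8,\pi_2,3,2,6$. Let $C$ consist of its vertices at positions $1,3,5,7,8$, and let $y=(1,4,9,0,8,3,0,2)$. Then $\Phi(C,y)=27-14=13$, which is the optimal revenue. The loads $13$ and $11$ of the priceable vertices are optimal prices.

## 3 Sketch of the Algorithm

In Section 4, we show that it suffices to maximize $\Phi$. We do so by divide and conquer.

A *commitment* freezes some vertices, each as inside or outside the cover, and some edges, each at a nonnegative integer flow value. Every edge at a frozen vertex must be frozen, and no edge may have both ends frozen outside the cover. A pair is *consistent* if it agrees with the commitment.

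The *parts* of a commitment are the components of $G$ after deleting the frozen vertices. For a part $U$, let $E_U$ be the set of unfrozen edges of $G[U]$. The components of $(U,E_U)$ are its *clusters*. A *refinement on $U$* is a commitment obtained by freezing further vertices of $U$ and edges of $E_U$. It *halves* $U$ if each of its parts inside $U$ has at most $|U|/2$ vertices. By (2), different parts can be optimized independently.

> **Algorithm 1.** $\textsf{Solve}(\kappa,U)$, for a commitment $\kappa$ and one of its parts $U$.
>
> 1. For each value of a size parameter $s$ (Section 8), compute a list of refinements that halve $U$ (Lemma 8).
> 2. For each listed refinement $\kappa'$, call $\textsf{Solve}(\kappa',U')$ on all its parts $U'\subseteq U$. If all calls succeed, combine their results.
> 3. Return the combination maximizing $\sum_{v\in U}\Phi_v$, or report failure if there is none.

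**Overview.** We halve a part in two stages. First, we freeze the flow along shortest paths of the planar dual, until each cluster matters little (Section 6). Then we freeze the cover along shortest paths of the graph itself (Section 7).

In each stage, the edge lengths come from a fractional *guide* solution: the length of an edge is the slack that the guide leaves on it. Mixing a small multiple of the guide into the unknown solution creates slack proportional to length. This slack lets us pass gradually from the unknown solution to a computable one near the separator. The ellipsoid method supplies a short list of guides, one of which suits the unknown solution.

Throughout, $1/\delta$ is an integer that exceeds both $\log_2n$ and a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute. The parameter $s$ is always an integer bounded by a fixed polynomial in $n/\delta$. *Efficiently* means in time $L^{\delta^{-O(1)}}$.

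## 4 Structure of Optimal Solutions

By the theorem of Kőnig and Egerváry, a cover $C$ is an MWVC if and only if it has a *certificate*. This is a flow that vanishes on $E[C]$ and whose loads are at most the vertex weights, with equality on $C$. The total value of a certificate equals the weight of $C$.

**Lemma 2 (From pairs to prices).** *Given a rational pair $(C,y)$, we can compute in polynomial time prices with revenue at least $\Phi(C,y)+y(E[C])$.*

*Proof.* Setting $y$ to zero on $E[C]$ does not decrease $\Phi(C,y)+y(E[C])$, so assume that it vanishes there. Put $x=\partial y$ and $S=C\cap P$. Since $y(E)=x(C)$, we have $\Phi(C,y)\le x(S)-\nu$, where

$$\nu=\sum_{v\in F\cap C}|x_v-w_v|+\sum_{v\in F\setminus C}(x_v-w_v)^+.$$

Give price $0$ to $S$ and price $w(F)+1$ to $P\setminus S$. There is an MWVC $C'$ with $C'\cap P=S$. Let $y'$ be its certificate and $x'=\partial y'$, so that $x'$ vanishes on $S$.

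Consider a path $v_0v_1\dots v_m$ with $v_0\in S$ in the decomposition of $y-y'$. The edges $v_0v_1,v_2v_3,\dots$ have $y>0$, so they are not in $E[C]$. Thus $v_i\in C$ exactly for even $i$. We discard some of these paths.

- If $m$ is even, then $x_{v_m}<x'_{v_m}$, so $v_m\in F\cap C$. We discard all paths of this kind. Those ending at $v_m$ have weight at most $w_{v_m}-x_{v_m}$.
- At each $v\in F\setminus C$, we discard weight at most $(x_v-w_v)^+$, so that the remaining paths ending at $v$ have weight at most $w_v-x'_v$.

The remaining paths have total weight at least $x(S)-\nu$. Each has $m$ odd. It also has $v_m\notin C'$, because $x'=w$ on $F\cap C'$ and $v_m\notin S$. The edges $v_1v_2,v_3v_4,\dots$ have $y'>0$, so they are not in $E[C']$. Going backwards from $v_m$, we find that $v_i\in C'$ exactly for even $i$.

Add the remaining paths to $y'$. The resulting flow vanishes on $E[C']$, and its loads are at most $w$ on $F$, with equality on $F\cap C'$. Use its loads on $P$ as prices. It is then a certificate for $C'$, which earns at least $x(S)-\nu$. ∎

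Let $\tau(t)$ be the weight of an MWVC when all prices equal $t$. Let $y^0$ be a certificate for $t=0$, and define

$$x^0=\partial y^0,\qquad \Delta=\tau(\infty)-\tau(0).$$

These are computable in polynomial time. The loads $x^0$ may be far larger than $\mathrm{OPT}$. The next lemma shows that some optimal pair has loads close to them.

**Lemma 3.** *We have $\mathrm{OPT}\le\Delta\le(1+\ln n)\mathrm{OPT}$. There is a pair $(C,y)$ with $\Phi(C,y)=\mathrm{OPT}$ and $\|\partial y-x^0\|\le2\Delta$.*

*Proof.* The upper bound on $\Delta$ is the single-price argument of [4,5]. Wherever $\tau'(t)$ exists, it is the number of priceable vertices bought at price $t$. It is thus an integer of at most $\min\{n,\mathrm{OPT}/t\}$, and it vanishes for $t>\mathrm{OPT}$. Integration gives the bound.

Let $C$ be the follower's cover for optimal prices, let $y^*$ be its certificate, and put $x^*=\partial y^*$. Then $x^*(C)\le\tau(\infty)$ and $w(C)\ge\tau(0)$. Hence $\mathrm{OPT}=x^*(C)-w(C)\le\Delta$.

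Decompose $y^*-y^0$. Obtain $y$ by adding to $y^0$ all cycles, and all paths with an end in $C$ or an edge in $E[C]$. Then $y$ vanishes on $E[C]$, and its loads equal $x^*$ on $C$ and are at most $w$ on $F$. So $\Phi(C,y)=\mathrm{OPT}$. Since $x^*\ge x^0$ on $C$, the added paths have total weight at most

$$x^*(C)-x^0(C)+y^0(E[C])=x^*(C)-\tau(0)\le\Delta.\qquad∎$$

## 5 Separators and Guides

In a rooted forest, the *root path* of a vertex joins it to the root of its tree. We identify the edges of a connected plane graph $J$ with those of its dual $J^*$. The vertices of $J^*$ are called faces.

**Lemma 4.** *Let $J$ be a connected plane graph of maximum degree at most three with nonnegative vertex weights. Let $T$ be a spanning forest of $J^*$ with $m$ roots. In time $|V(J)|^{O(\sqrt m)}$, we can find a set $X$ of $O(\sqrt m)$ vertices with the following property. Let $H$ consist of the edges at $X$ and the edges on the root paths of the faces incident with $X$. Then every component of $J-H$, apart from the isolated vertices in $X$, has at most half of the total weight.*

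*Proof.* The graph $K=J-E(T)$ is connected because $T$ has no cycle. By Euler's formula, it has $|V(J)|+m-2$ edges. Repeatedly deleting leaves and suppressing vertices of degree two leaves a planar multigraph with $O(m)$ vertices. By the planar separator theorem [16], $K$ therefore has treewidth $O(\sqrt m)$. So there is a set $X$ of $O(\sqrt m)$ vertices such that every component of $K-X$ has at most half of the weight. We find it by enumeration.

Let $f$ be a face on none of the chosen root paths. We claim that its boundary vertices lie in one component of $K-X$. We use induction from the leaves of $T$, noting that the children of $f$ are not on these paths either. The boundary of $f$ avoids $X$. Each boundary edge belongs to $K$, leads to a child of $f$, or leads to its parent. In the first two cases, its ends lie in one component of $K-X$. The third case occurs at most once on the closed boundary walk. This proves the claim.

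Every edge of $T$ outside $H$ lies on the boundary of such a face. Adding these edges to $K-X$ therefore merges no components. ∎

**Corollary 1.** *Given a planar graph on a vertex set $U$ and a spanning forest with $m$ roots, we can find in time $|U|^{O(\sqrt m)}$ a set of $O(\sqrt m)$ root paths such that deleting their vertices leaves components of size at most $|U|/2$.*

*Proof.* If $|U|\le2$, take all root paths. Otherwise, triangulate the graph and let $J$ be the dual. Let each vertex of $U$ give weight one to an incident triangle, and apply Lemma 4. A vertex outside the chosen paths has no edge in $H$. All triangles at this vertex thus lie in one component of $J-H$ and are not in $X$. Since adjacent vertices share a triangle, the claim follows. ∎

We will build separators that are cheap for a given guide $z$. The next lemma turns this into a list of separators, one of which is cheap for the unknown solution.

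**Lemma 5 (Guides).** *Let $Q$ be a polytope given by explicit rational inequalities, and let $a_1,a_2,a_3>0$ be rational. Suppose that a procedure assigns to each rational $z\in Q$ three affine functions $\varphi_z^1,\varphi_z^2,\varphi_z^3$. Suppose that they are nonnegative on $Q$, have integer coefficients of absolute value $O(n)$, and satisfy $\varphi_z^j(z)\le a_j$. In polynomial time and with polynomially many calls to the procedure, we can find a list of points of $Q$ with the following property. For every $z^*\in Q$, some listed $z$ satisfies $\varphi_z^j(z^*)\le4a_j$ for $j=1,2,3$.*

*Proof.* Intersect $Q$ with all inequalities $\sum_j\varphi_z^j(\cdot)/a_j\ge4$. There are finitely many distinct ones, each of polynomial encoding length. Each rational $z\in Q$ violates its own inequality. Thus the intersection is empty, and the procedure gives a separation oracle for it.

The ellipsoid method decides emptiness of such a rational polyhedron in oracle-polynomial time [10, Chapter 6]. List the points of $Q$ that it queries. The oracle's answers are also valid for $Q$ intersected with only the inequalities of these points, so this polytope is empty too. Hence each $z^*\in Q$ violates one of those inequalities. ∎

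## 6 Freezing the Flow

In this section, $J$ is a cluster with at least two vertices, and flows are defined on $E(J)$. Let $b_v$ be $x^0_v$ minus the load that the frozen edges put on $v$.

**Lemma 6.** *Given $s\ge n/\delta$, we can efficiently compute a list of entries $(H,\xi)$ with $H\subseteq E(J)$ and $\xi\in\mathbb Z_{\ge0}^H$ such that the following hold.*

1. *For each entry, every component of $J-H$ has at most $|V(J)|/2$ vertices.*
2. *For every integral flow $y^*$ with $\|\partial y^*-b\|\le s$, there are an entry $(H,\xi)$ and an integral flow $y'$ that equals $\xi$ on $H$ and satisfies $\|\partial y'-\partial y^*\|=O(\delta s)$.*

We first recall some facts on planar flows. Let $h\in\mathbb R^{E(J)}$. If a dual arc $a$ crosses the edge $e$, put $h\langle a\rangle=h_e$ when the end of $e$ in $A$ is on the left of $a$, and $h\langle a\rangle=-h_e$ otherwise. The *flux* $h\langle\gamma\rangle$ through a dual walk $\gamma$ is the sum over its arcs. The *excess* of a vertex set $Y$ is $\partial h(Y\cap A)-\partial h(Y\cap B)$.

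Up to sign, the flux through a simple dual cycle is the excess of either side. Its absolute value is therefore at most $\|\partial h\|/2$. If $h\langle a\rangle=\psi(\text{head of }a)-\psi(\text{tail of }a)$ for some function $\psi$ on the faces and all arcs $a$, then $\partial h=0$.

### 6.1 The Separator of a Guide

Let

$$Q=\{(y,\mu): y\ge0,\ \ \mu_v\ge|\partial y(v)-b_v|\text{ for all }v,\ \ \mu(V(J))=s\}.$$

Fix a guide $(\bar y,\bar\mu)\in Q$, and put

$$\hat y=\lfloor\bar y\rfloor,\qquad r=\delta^3s,\qquad\lambda=3s/\delta.$$

Give each edge $e$ of $J^*$ the length $c_e=\min\{\hat y_e,102\lambda\}$.

For a face $f$, let $\mathrm{Ball}(f,t)$ be the connected subgraph of $J^*$ formed by the walks of length at most $t$ from $f$. Deleting its edges from $J$ leaves components that we call its *regions*. They correspond to the faces of the ball. A region $R$ is *light* if $\bar\mu(R)\le\delta^4s$, and *heavy* otherwise. The *shadow* of a ball is the union of its light regions. A ball is *bad* if its shadow has $\bar\mu$-mass greater than $\delta^4s$.

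**Claim 1.** *Bad balls without a common dual vertex have disjoint shadows.*

*Proof.* All edges of the second ball lie in one region $R$ of the first, and all edges of the first lie in one region $R'$ of the second. Every other region of the first ball contains no edge of the second and touches an edge of the first. It thus lies in $R'$. Hence $R\cup R'=V(J)$.

If $R$ were light, then $R'$ would be heavy, and the second shadow would lie in $R$. This contradicts the badness of the second ball. So $R$ is heavy, and by symmetry so is $R'$. The first shadow lies in $R'$, and the second avoids $R'$. ∎

For each face $f$, take the bad ball around $f$ of smallest radius, if there is one. Scan these balls by increasing radius, and select a ball if it is disjoint from those selected before. The faces around which the selected balls were taken are the *roots*. By Claim 1, there are at most $\delta^{-4}$ of them. If no ball is bad, choose one arbitrary root.

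Let the *depth* $d(f)$ be the distance from $f$ to the roots. A bad ball of radius $t$ around $f$ meets a selected ball of radius at most $t$, which gives $d(f)\le2t$. Consequently,

$$\mathrm{Ball}(f,d(f)/3)\text{ is not bad whenever }d(f)>0.\tag{3}$$

Apply Lemma 4 with unit weights to a shortest-path forest with these roots. The resulting set $H$ satisfies the first assertion of Lemma 6. It consists of $O(\delta^{-2})$ root paths and $O(\delta^{-2})$ further edges.

Let $W$ be the set of faces on these paths with depth at least $r$. A walk starting at $f\in W$ is *short* if its length is at most $d(f)/100$. We divide $H$ into three classes.

- The set $\Lambda$ consists of the path edges whose two ends have depth less than $r$.
- A path edge is *regular* if its end nearer to the root lies in $W$ and the edge is a short walk from that end.
- All other edges of $H$ are *special*.

All depths are $O(n\lambda)$, and $\log(n\lambda/r)=O(1/\delta)$. Along the portion of a path in $W$, the depth can therefore grow by a factor $1.01$ only $O(1/\delta)$ times. It follows that there are $O(\delta^{-3})$ special edges. For the same reason, we can choose $O(\delta^{-3})$ *centers* in $W$ such that every $f\in W$ has a center $z$ on its root path with $d(f)\le1.01\,d(z)$.

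Call $\mathrm{Ball}(z,d(z)/3)$ the *central ball* of the center $z$. Let $Z$ be the union of the shadows of the central balls. Let $\Gamma$ be the set of path edges whose two ends have depth at most $101\lambda$. On $\Gamma$, which contains $\Lambda$, we have $c=\hat y$. Using (3) and $n\le\delta s$, we obtain

$$\bar\mu(Z)=O(\delta s),\qquad\bar y(\Lambda)=O(\delta s),\qquad\bar y(\Gamma)=O(\delta^{-3}s).$$

Apply Lemma 5 to the functions $\mu(Z)$, $y(\Lambda)$ and $y(\Gamma)$. Given $y^*$ as in Lemma 6, choose $\mu^*$ with $(y^*,\mu^*)\in Q$. Some listed guide satisfies

$$\mu^*(Z)=O(\delta s),\qquad y^*(\Lambda)=O(\delta s),\qquad y^*(\Gamma)=O(\delta^{-3}s).\tag{4}$$

The algorithm tries all listed guides. We continue the analysis with this one.

### 6.2 A Substitute for the Unknown Flow

We have $\|\partial y^*-\partial\hat y\|\le2s+3n\le3s$. Decompose $y^*-\hat y$ integrally. Obtain $y$ by adding to $\hat y$ only the paths with no end in $Z$, and no cycles. By (4),

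$$\|\partial y-\partial y^*\|\le2\bigl(\mu^*(Z)+\bar\mu(Z)+3n\bigr)=O(\delta s).\tag{5}$$

Moreover, $y(\Lambda)=O(\delta s)$ and $\|y-\hat y\|_\Gamma=O(\delta^{-3}s)$.

Next, we choose a set of *portals* in $W$ that includes the centers. For $f\in W$, let $p(f)$ be the first portal on the root path of $f$, possibly $f$ itself. Let $\gamma_f$ be the forest path from $p(f)$ to $f$. Its length is at most $d(f)/100$.

Put $\beta=\delta r/400$. By placing portals greedily along each path, $\delta^{-O(1)}$ of them suffice to ensure $\|y-\hat y\|_{\gamma_f}\le\beta$ for all $f\in W$ with $d(f)\le101\lambda$. Fix a shortest dual path between every two faces. The *signature* of a flow $g$ consists of the following numbers for $h=g-\hat y$:

- its excess on each heavy region of each central ball;
- its flux through the fixed path between each two portals;
- the sum $h(\Lambda)$.

A ball has at most $\delta^{-4}$ heavy regions. The signature of $y$ thus consists of $\delta^{-O(1)}$ integers, each of absolute value $O(ns)$.

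The algorithm enumerates the portal set and the signature. For each choice, it uses linear programming to find a flow $g$ with this signature such that $h=g-\hat y$ satisfies

$$\begin{gathered}\|\partial h\|\le3s,\qquad |h_e|\le3s\ \text{ for all }e,\qquad\partial h=0\ \text{ on }Z,\\ |h\langle\gamma_f\rangle|\le\beta\ \text{ for all }f\in W\text{ with }d(f)\le101\lambda.\end{gathered}$$

For the correct choice, $y$ is feasible, so some $g$ is found. Put $k=y-g$ and $\psi_0(f)=k\langle\gamma_f\rangle$ for $f\in W$. Then $\|\partial k\|\le6s$, and $|\psi_0(f)|\le2\beta$ whenever $d(f)\le101\lambda$.

**Claim 2.** *Every short walk $\gamma$ from $f\in W$ to $f'\in W$ satisfies $k\langle\gamma\rangle=\psi_0(f')-\psi_0(f)$.*

*Proof.* Follow $\gamma_f$, then $\gamma$, then $\gamma_{f'}$ backwards, and return to $p(f)$ along the fixed shortest path. Since $d(f')\le1.01\,d(f)$, this closed walk has length at most $0.07\,d(f)$. It passes through $f$, so it lies in the central ball of a center $z$ on the root path of $f$ with $d(f)\le1.01\,d(z)$.

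The vector $k$ has excess zero on every region of this ball. Indeed, the light regions lie in $Z$, and the heavy ones are part of the signature. Each cycle of the ball encloses a union of regions, so the closed walk has flux zero. The path between the two portals also has flux zero, by the signature. ∎

### 6.3 Gluing the Two Flows

**Claim 3.** *There is a vector $\sigma$ with $\partial\sigma=0$ that equals $k$ on the regular edges and satisfies*

$$\min\{k_e,0\}-\delta c_e\le\sigma_e\le\max\{k_e,0\}+\delta c_e\qquad\text{for all }e.$$

*Proof.* Let $a$ be a dual arc crossing $e$. Give it cost $k\langle a\rangle$ if $e$ is regular, and cost $\max\{k\langle a\rangle,0\}+\delta c_e$ otherwise. If no directed cycle has negative cost, then there is a potential $\psi$ whose increase along each arc is at most its cost. The differences of $\psi$ then define the required $\sigma$.

Let $\gamma$ be a simple directed cycle. If it has no regular edge, all its arcs have nonnegative cost. If its nonregular arcs have total length at least $\lambda$, its cost is at least $k\langle\gamma\rangle+\delta\lambda\ge-3s+3s=0$.

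Otherwise, divide $\gamma$ into single regular arcs and maximal stretches of nonregular arcs. Each piece leads from some $f\in W$ to some $f'\in W$. We show that its cost is at least $\psi_0(f')-\psi_0(f)$.

For a regular arc in either direction, this follows from Claim 2. It also does for a short stretch, whose cost is at least its flux. Any other stretch has length between $d(f)/100$ and $\lambda$. Both its ends therefore have depth at most $101\lambda$, and its cost is at least

$$\delta r/100=4\beta\ge\psi_0(f')-\psi_0(f).$$

These bounds sum to zero around $\gamma$. ∎

*Proof of Lemma 6.* Define $y''=(1-\delta)(y-\sigma)+\delta\hat y$. By Claim 3, the number $y_e-\sigma_e$ is within $\delta c_e\le\delta\hat y_e$ of the interval between $y_e$ and $g_e$. Hence

$$y''\ge0,\qquad y''(\Lambda)=O(\delta s),\qquad|y''_e-\hat y_e|=O(s)\ \text{ for all }e.$$

Since $\partial\sigma=0$, we also have $\|\partial y''-\partial y\|\le3\delta s$.

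Let $y'$ be zero on $\Lambda$ and $\lfloor y''\rfloor$ elsewhere. Together with (5), these bounds give $\|\partial y'-\partial y^*\|=O(\delta s)$.

On a regular edge, $y'_e=\lfloor(1-\delta)g_e+\delta\hat y_e\rfloor$, which the algorithm knows. On each of the $O(\delta^{-3})$ special edges, it enumerates the $O(s)$ possible nonnegative values. Thus the restriction of $y'$ to $H$ appears in an efficiently computable list. ∎

## 7 Freezing the Cover

Fix a commitment and a part $U$. Call a vertex of $U$ *forced* if it has a neighbor frozen outside the cover. Let $\mathcal C_U$ be the set of vertex covers of $G[U]$ that contain the forced vertices. Let $\mathcal Q_U$ be the set of $q\in[0,1]^U$ that equal one on the forced vertices and satisfy $\rho_e(q)\ge0$ on all edges of $G[U]$.

For $q\in\mathcal Q_U$ and $t\in(0,1)$, the *threshold cover*

$$\{v\in U\cap A:q_v\ge t\}\cup\{v\in U\cap B:q_v\ge1-t\}$$

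belongs to $\mathcal C_U$. Its average over $t$ is $q$.

Put $\omega=w+2x^0$, and compute a cover $C_U\in\mathcal C_U$ of minimum $\omega$-weight. It also minimizes $\omega$ over $\mathcal Q_U$. For a consistent pair, define

$$\operatorname{size}_U(C,y)=\|\partial y-x^0\|_U+y(E_U\cap E[C])+\bigl(\omega(C\cap U)-\omega(C_U)\bigr).$$

All three terms are nonnegative.

A list of refinements on $U$ *preserves $(C,y)$ up to $\eta$* if some listed refinement has a consistent integral pair $(C',y')$ that differs from $(C,y)$ only on $U$ and $E_U$ and satisfies

$$\|\partial y'-\partial y\|\le\eta,\qquad\Phi(C',y')\ge\Phi(C,y)-\eta.$$

**Lemma 7.** *Given $s\ge n/\delta$, we can efficiently compute a list of refinements that halve $U$, with the following property. Let $(C^*,y^*)$ be a consistent integral pair with $\operatorname{size}_U(C^*,y^*)\le s$. Suppose that $\|\partial y^*-x^0\|_J\le\delta^3s$ for every cluster $J$ of $U$ with at least two vertices. Then the list preserves $(C^*,y^*)$ up to $O(\delta s)$.*

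*Proof.* In this proof, covers are restricted to $U$. Flows vary only on $E_U$, and their loads include the frozen edges.

*The polytope.* Compute a flow $\tilde y$ with $\|\partial\tilde y-x^0\|_U\le s$. If there is none, return the empty list. Let $Q$ consist of the triples $(q,y,\mu)$ such that

- $q\in\mathcal Q_U$, $\omega(q)\le\omega(C_U)+s$ and $\sum_{e\in E_U}\rho_e(q)\tilde y_e\le2s$;
- $y\ge0$, $\mu_v\ge|\partial y(v)-x^0_v|$ for $v\in U$, and $\mu(U)\le s$;
- $\mu(J)\le\delta^3s$ for every cluster $J$ with at least two vertices.

With $\mu^*=|\partial y^*-x^0|$, inequality (1) shows that $(C^*,y^*,\mu^*)\in Q$. Fix a guide $(\bar q,\bar y,\bar\mu)\in Q$ and write $\rho=\rho(\bar q)$. Again by (1), we have $\sum_{e\in E_U}\rho_e\bar y_e\le3s$.

*Patches.* We use region growing [9,15] in the following form. Given a graph with nonnegative lengths $\rho$ and capacities $\bar y$, and given $D>0$, one can partition its vertices in polynomial time into sets that are each spanned by a rooted tree of $\rho$-depth at most $D$. The edges between different sets have total capacity $O((\log n)/D)\sum_e\rho_e\bar y_e$.

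Apply this to $(U,E_U)$ with $D=\delta^{-2}$, and call the sets *patches*. Each patch lies in one cluster. The set $\Lambda\subseteq E_U$ of edges between patches satisfies $\bar y(\Lambda)=O(\delta s)$.

*The separator.* Let $\operatorname{dist}$ be the distance in $G[U]$ for the positive lengths $\rho_e+1/n$. For each $v\in U$, take the smallest $t$, if any, for which the patches at distance at most $t$ from $v$ have total $\bar\mu$-mass greater than $\delta^3s$. This defines at most $n$ families of patches.

Since $\bar\mu(U)\le s$, any collection of these families has a patch that belongs to at least a $\delta^3$-fraction of them. We can therefore greedily choose $O(\delta^{-3}\log n)=O(\delta^{-4})$ patches that include a member of each family. We choose at least one patch. Let $d(v)$ be the distance from $v$ to the chosen patches. By construction, the patches at distance less than $d(v)$ from $v$ have total $\bar\mu$-mass at most $\delta^3s$.

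Extend the trees of the chosen patches by shortest paths to a spanning forest of $G[U]$. Corollary 1 gives vertices $v_1,\dots,v_m$, with $m=O(\delta^{-2})$, whose root paths form a vertex set $S$ such that the components of $G[U]-S$ have size at most $|U|/2$.

Let $Z$ be the union, over all $i$, of the patches at distance less than $d(v_i)$ from $v_i$. Every patch meeting $S$ either lies in $Z$ or is one of the at most $m$ chosen patches in which the paths end.

Call $u\in S$ *far* if $d(u)\ge1/\delta+1$, and *near* otherwise. Let $\Gamma$ be the set of path edges between near vertices. Then

$$\bar\mu(Z)\le m\delta^3s=O(\delta s),\qquad\rho(\Gamma)\le m(1/\delta+1+D)=O(\delta^{-4}).$$

Apply Lemma 5 to the functions $\mu(Z)$, $y(\Lambda)$ and $\sum_{e\in\Gamma}\rho_e(q)$. Some listed guide satisfies

$$\mu^*(Z)=O(\delta s),\qquad y^*(\Lambda)=O(\delta s),\qquad|\Gamma\cap E[C^*]|=O(\delta^{-4}).\tag{6}$$

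We continue with this guide.

Along a path, membership in a cover alternates except at edges with both ends in the cover. The near vertices of each root path form a subpath. By (6), there are only $n^{O(\delta^{-4})}$ possibilities for $C^*$ on the near vertices, and the algorithm enumerates them.

*The far vertices.* Let $\theta_v$ be $\delta$ times the $\rho$-distance in $G[U]$ from $v$ to the far vertices, truncated at $1$. If there are no far vertices, put $\theta=1$. For each edge $uv$ of $G[U]$, we have $|\theta_u-\theta_v|\le\delta\rho_{uv}$.

We claim that $\theta=1$ outside $Z$. If $\theta_v<1$, then some far vertex $u$, say on the path of $v_i$, has $\operatorname{dist}(u,v)<1/\delta+1\le d(u)$. Hence

$$\operatorname{dist}(v_i,v)<\operatorname{dist}(v_i,u)+d(u)=d(v_i),$$

and so $v\in Z$.

Using coordinatewise products, define

$$\begin{aligned}q'&=\delta\bar q+(1-\delta)\bigl(\theta C^*+(1-\theta)C_U\bigr),\\ q''&=\delta\bar q+(1-\delta)\bigl((1-\theta)C^*+\theta C_U\bigr).\end{aligned}$$

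Both vectors lie in $[0,1]^U$ and equal one on forced vertices. For each of them, the coordinates on an edge $uv$ sum to at least

$$\delta(1+\rho_{uv})+(1-\delta)(1-|\theta_u-\theta_v|)\ge1.$$

Thus $q',q''\in\mathcal Q_U$. We have $q'+q''=2\delta\bar q+(1-\delta)(C^*+C_U)$. Since $\omega(q'')$ and $\omega(C^*)$ are at least $\omega(C_U)$, and $\omega(\bar q)\le\omega(C_U)+s$, it follows that

$$\omega(q')\le\omega(C^*)+2\delta s.$$

Put $\omega^*=w+2\partial y^*$, so that $|\omega^*-\omega|=2\mu^*$. Outside $Z$, the vectors $q'$ and $C^*$ differ by at most $\delta$ in each coordinate. Hence

$$\omega^*(q')\le\omega^*(C^*)+4\delta s+2\mu^*(Z)=\omega^*(C^*)+O(\delta s).$$

Some threshold cover $C'$ of $q'$ obeys the same bound. By (2), replacing $C^*$ with $C'$ on $U$ decreases $\Phi(\cdot,y^*)$ by at most $O(\delta s)$.

The algorithm knows $q'$ on $S$, because it has enumerated $C^*$ on the near vertices and $\theta$ vanishes on the far ones. It tries the $O(n)$ distinct thresholds and freezes $S$ accordingly. It discards any choice that leaves an edge with both ends frozen outside the cover. One remaining choice agrees with $C'$.

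*The edges.* Finally, freeze at $\lfloor\bar y\rfloor$ all edges of $\Lambda$ and all edges of $E_U$ inside patches meeting $S$. This includes all unfrozen edges at $S$, so we obtain a refinement that halves $U$. Let $y'$ be $y^*$ with these values substituted.

In a patch meeting $S$, the load of a vertex $v$ changes by at most $\mu^*_v+\bar\mu_v+3$. It does not change at all if $v$ forms a cluster by itself. By (6), the bound on $\bar\mu(Z)$ and the cluster constraints of $Q$, these changes sum to $O(\delta s)$. All other loads change by at most $2y^*(\Lambda)+2\bar y(\Lambda)=O(\delta s)$ in total. Since $\Phi$ is 3-Lipschitz in the loads, $(C',y')$ is the required pair. ∎

Lemma 6 lets us remove the assumption on the clusters.

**Lemma 8 (Halving a part).** *Given $s\ge n/\delta^5$, we can efficiently compute a list of refinements that halve $U$. The list preserves, up to $O(\delta s)$, every consistent integral pair $(C,y)$ with $\operatorname{size}_U(C,y)\le s$.*

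*Proof.* We modify $y$ in rounds. Call a cluster $J$ *active* if it has at least two vertices and $\|\partial y-x^0\|_J>\delta^3s$. In each round, apply Lemma 6 with parameters $\delta^5$ and $2s$ to every active cluster. Freeze the resulting edges, and replace the flow on the cluster by the one that the lemma provides.

An inactive cluster is never changed, and active clusters are halved. So there are at most $\log_2n\le1/\delta$ rounds. As long as $\|\partial y-x^0\|_U\le2s$, each round has at most $2\delta^{-3}$ active clusters. There are thus at most $2\delta^{-4}$ steps, each changing the loads by $O(\delta^5s)$. The total change is $O(\delta s)$, which also shows that the bound $2s$ is maintained.

The value $\Phi$ decreases by at most $O(\delta s)$. By (1), the second term of $\operatorname{size}_U$ grows by at most $O(\delta s)$, and the third is unchanged. Lemma 7 therefore applies with parameter $2s$.

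The algorithm enumerates all sequences of at most $2\delta^{-4}$ steps, each consisting of a current cluster and an entry of its list. It applies Lemma 7 after each sequence. ∎

## 8 Proof of Theorem 1

Apply Lemma 1 and compute $\Delta$. If $\Delta=0$, then $\mathrm{OPT}=0$ by Lemma 3. Otherwise, put $1/\delta=\lceil c_0(\log_2n)^2/\varepsilon\rceil$ for a sufficiently large constant $c_0$, and scale the weights so that $\Delta=n^2/\delta^5$.

Run Algorithm 1 on each component of $G$, starting from the empty commitment. Let $s$ range over the integers between $n/\delta^5$ and $13\Delta$. Convert the resulting pair into prices by Lemma 2, and undo the scaling.

**Correctness.** For $i=0,\dots,\lfloor\log_2n\rfloor+1$, we construct a commitment $\kappa_i$ whose parts have at most $n/2^i$ vertices. We also construct a consistent integral pair $(C_i,y_i)$ with

$$\Phi(C_i,y_i)\ge\mathrm{OPT}-c_1(i+1)\delta\Delta,\qquad\|\partial y_i-x^0\|\le2\Delta+c_1(i+1)\delta\Delta.\tag{7}$$

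Here $c_1$ is an absolute constant, and we choose $c_0$ so that $c_1(i+1)\delta\le1$ throughout. For $i=0$, take the empty commitment and round down the flow of Lemma 3.

Suppose that (7) holds for $i$. We sum each term of $\operatorname{size}_U(C_i,y_i)$ over the parts of $\kappa_i$.

- The first terms sum to at most $3\Delta$, by (7).
- The second terms sum to at most $y_i(E[C_i])\le\mathrm{OPT}-\Phi(C_i,y_i)\le\Delta$, by Lemma 2.
- Let the third terms sum to $\chi$. By (2), replacing $C_i$ with $C_U$ on every part $U$ increases $\Phi$ by at least $\chi-2\|\partial y_i-x^0\|$. The new value is at most $\mathrm{OPT}$, by Lemma 2. Thus $\chi\le7\Delta$.

The integers $s_U=\lceil\operatorname{size}_U(C_i,y_i)\rceil+n/\delta^5$ therefore sum to at most $13\Delta$. Apply Lemma 8 to every part $U$ with parameter $s_U$. Changes on different parts do not interact. In total, they change the loads by $O(\delta\Delta)$ and decrease $\Phi$ by at most $O(\delta\Delta)$. This gives $\kappa_{i+1}$ and proves (7) for $i+1$.

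The last commitment freezes the whole graph. Each refinement used above is among those tried by Algorithm 1, since the list for $U$ depends only on the commitment at the edges incident with $U$ and at the neighbors of $U$. By (2) and induction over the recursion, the algorithm returns a pair at least as good as the last one constructed. By Lemma 3, its value is at least

$$\mathrm{OPT}-c_1(\log_2n+2)\,\delta\,(1+\ln n)\,\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}.$$

Lemma 2 yields prices with at least this revenue.

**Time complexity.** Every frozen flow value is an integer of at most $\|x^0\|+O(\Delta)$. All subproblems therefore have encoding length polynomial in $L$ and $\log(1/\delta)$. By Lemma 8, each call of Algorithm 1 takes time $L^{\delta^{-O(1)}}$ and makes at most that many recursive calls. The recursion has depth at most $\log_2n+1$. The total time is

$$L^{\delta^{-O(1)}}=L^{((\log n)/\varepsilon)^{O(1)}}.\qquad∎$$

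## 9 Conclusion and Outlook

Single-follower StackVC has a quasi-polynomial time approximation scheme on planar bipartite graphs, although it is NP-hard on trees and APX-hard on general bipartite graphs. The exponent in our running time is large, and we have not tried to optimize it.

Two questions remain. The first is whether there is a polynomial-time approximation scheme. The second is whether the result extends to bipartite graphs excluding a fixed minor. Our treatment of flows relies on planar duality, so this would require a replacement for Lemma 6.
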